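# Linear Diffusive Protocols Tolerate Only Exponentially Small Instability under Jointly Connected Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical stabilizable linear agents can be brought to consensus by a large coupling gain, however unstable they are, if the network switches with a dwell time among finitely many strongly connected graphs. This work determines what remains possible when only the union of any two consecutive graphs is strongly connected. Consider $m\ge4$ agents whose graph may switch every $h$ seconds, with nonzero weights at least $\rho$ and weighted in-degrees at most one. The protocols considered are all finite-dimensional linear diffusive ones that preserve the free motions of the agents. They may have any order, differ among agents and vary with time. For $\rho\le1/100$, the largest growth rate that such a protocol can tolerate on all these networks lies between $(\rho/6)^r/(11mh)$ and $(170\rho)^r/h$, where $r=\lfloor m/2\rfloor-1$. The lower bound is achieved by a degree-normalized scalar gain. For every fixed $\rho\le1$, including unit weights, the tolerable rate decays exponentially in $m$. If each agent also knows its current connected component, the tolerable rate on unweighted networks is still at most $e^{-c\sqrt m}/h$ for large $m$, with an absolute constant $c>0$. An example with four agents is included.

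*Keywords:* Consensus, Multi-agent system, Switching network, Fundamental limitation.

## 1. Introduction

Results on consensus of a linear multi-agent system (MAS) under switching trade the stability of the agents against the connectivity of the network. Joint connectivity suffices when the agents have no exponentially unstable mode (Scardovi and Sepulchre, 2009). Unstable modes can be accommodated when every graph is connected (Valcher and Zorzan, 2017). In particular, Ong and Canyakmaz (2022) show that a simple compensator with a large gain handles any stabilizable agent, provided that each graph is strongly connected and the dwell time is positive.

Between these two settings lie unstable agents on networks that are only jointly connected. Wang et al. (2019) and Chen et al. (2026) obtain consensus on undirected networks when the growth rate of the agents is below a bound set by the network. These are sufficient conditions for particular controllers. They leave open whether compensators of higher order, different gains for different agents, or time-varying gains could do much better.

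This work settles that question, up to a factor depending only on the number of agents, for diffusive protocols in the worst case over directed networks. Connectivity is weakened only slightly: any two consecutive graphs have a strongly connected union. With the notation of the abstract, the results are as follows.

1. For $m\ge4$ and $\rho\le1/100$, the best tolerable growth rate is of exact order $\rho^{\lfloor m/2\rfloor-1}/h$. The compensator of Ong and Canyakmaz, with a scalar gain divided by the in-degree, achieves this order (Theorems 1 and 2).
2. The rate is exponentially small in $m$ even if every agent hears at most one neighbor at a time, with unit weight (Theorem 2).
3. On unweighted networks, a bound $e^{-c\sqrt m}/h$ holds for large $m$ even for linear protocols whose gains depend on the whole current component of each agent (Theorem 3).

Related lower bounds concern the speed of averaging. Exponentially slow examples are known for particular averaging rules (Olshevsky and Tsitsiklis, 2009; Charron-Bost et al., 2015), and the two-chain network of Section 6 resembles them. Olshevsky and Tsitsiklis (2010) prove a quadratic bound for smooth rules with a scalar state, and ask what memory can add. Sundararajan et al. (2020) rule out acceleration for a class of time-invariant algorithms on networks described by a spectral bound. Függer et al. (2021) treat arbitrary algorithms on rooted graphs. The obstruction found here has a different source: information reaches every agent quickly, but a linear protocol cannot exploit it.

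The proofs form a linear combination of admissible switching signals under which two groups of agents receive nothing from outside. The coefficients are not all positive, and the task is to keep their total size bounded over an exponentially long time. Such combinations are used in polynomial lower bounds (Bun and Thaler, 2015) and in error cancellation (Temme et al., 2017). The multiscale constructions of Sections 3 and 7 are the new ingredients.

Section 2 describes the networks, and Section 3 proves a lemma on a special class of polynomials. Section 4 introduces the protocols and a criterion for their failure. Sections 5, 6 and 7 prove the three theorems. An example and conclusions follow in Sections 8 and 9.

The notation is as follows. The largest real part of an eigenvalue of $A$ is $\lambda_A$. The unit vectors are $e_l$, the vector of ones is $\mathbf 1$, and $T_q$ is the Chebyshev polynomial of degree $q$. A *measure* $\mu$ is a finitely supported complex-valued function on a set, with
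$$\mu(f)=\sum_y\mu(y)f(y),\qquad \|\mu\|=\sum_y|\mu(y)|.$$
Its *mass* is $\sum_y\mu(y)$, and $[y]$ is the unit mass at $y$. Mass and norm are multiplicative under the product $\otimes$ of measures.

## 2. Preliminaries

There are $m\ge4$ agents. Agent $i$ *hears* agent $j\ne i$ at time $t$, written $j\to i$, if the weight $\alpha_{ij}(t)\ge0$ is positive. The weighted in-degree is $d_i=\sum_j\alpha_{ij}$. All networks satisfy

**(A1)** The weights are constant on each *slot* $[kh,(k+1)h)$, $k=0,1,\dots$

**(A2)** The union of the graphs of any two consecutive slots is strongly connected.

A *period* is a pair of slots $[2kh,2(k+1)h)$.

**Definition 1.** For $0<\rho\le1$, $\mathcal G_\rho$ is the class of networks satisfying (A1) and (A2) in which every nonzero weight is at least $\rho$ and every $d_i$ is at most one. The class $\mathcal U$ consists of the networks satisfying (A1) and (A2) with weights in $\{0,1\}$.

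The impossibility results below also hold on every larger class, such as those with arbitrary switching instants and dwell time $h$, or with longer connectivity windows.

Two standard properties of $T_q$ are needed.

**(P1)** For $q\geq1$, $T_q(\cos(i\pi/q))=(-1)^i$, $i=0,\dots,q$.

**(P2)** $\sum_{q\ge0}T_q(y)u^q=(1-yu)/(1-2yu+u^2)$ if $y\ge1$ and $0\le u<(y+\sqrt{y^2-1})^{-1}$.

## 3. A Special Class of Polynomials

Throughout this section, fix $0<\beta\le1/100$ and let
$$I=[\beta,1-\beta],\qquad L=\Big\lfloor\frac1{85\beta}\Big\rfloor\ge1,\qquad x=\frac{12\beta}{1-2\beta}.$$
Since $x\le12.25\beta\le0.1225$, (P2) with $u=1/5$ gives
$$e\sum_{q\ge0}5^{-q}\big(T_{q+1}(1+x)-1\big)=\frac{1.5\,e\,x}{0.64-0.4x}\le85\beta\le\frac1L. \tag{1}$$
The first lemma is the classical Chebyshev extrapolation bound, written in terms of measures.

**Lemma 1.** *For $q\ge1$ and complex $z$ with $|z|\le5$, there is a measure $\delta_{q,z}$ on $I$ such that $\|\delta_{q,z}\|\le T_q(1+x)-1$ and*
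$$\delta_{q,z}(f)=f(\beta z)-f(\beta)$$
*for every polynomial $f$ of degree at most $q$.*

**Proof:** By (P1), the polynomial $\tilde T(y)=T_q\big(1+2(\beta-y)/(1-2\beta)\big)$ equals $(-1)^i$ at points $\beta=y_0<\dots<y_q=1-\beta$. Let $\ell_i$ be the Lagrange polynomials of these points, and set
$$\delta_{q,z}=\sum_i\big(\ell_i(\beta z)-\ell_i(\beta)\big)[y_i].$$
The required identity is the interpolation formula. The polynomial
$$(-1)^i\ell_i(\beta-u)=\prod_{k\ne i}\frac{y_k-\beta+u}{|y_k-y_i|}$$
has nonnegative coefficients in $u$. As $|\beta-\beta z|\le6\beta$,
$$\|\delta_{q,z}\|\le\sum_i(-1)^i\big(\ell_i(-5\beta)-\ell_i(\beta)\big)=\tilde T(-5\beta)-1=T_q(1+x)-1.\qquad\square$$

Now consider variables $a_j(k)$, indexed by a *level* $j=1,\dots,J$ and a time $k$.

**Definition 2.** A monomial is *interlaced* if no variable is repeated and, for every $j<J$ and every time interval, the number of its level-$(j+1)$ variables in that interval exceeds the number of its level-$j$ variables in that interval by at most one.

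This property is inherited by the factor belonging to a time interval, and by the factor belonging to levels $1,\dots,j$. Write $\deg_jM$ for the number of level-$j$ variables in $M$, and $M(\beta)$ for the value of $M$ when all variables equal $\beta$.

**Lemma 2.** *There is a measure $\mu$ on the arrays $(a_j(k))\in I^{J\times L^J}$, of mass one and norm at most $e$, such that $\mu(M)=0$ for every interlaced monomial with $\deg_JM\ge1$.*

**Proof:** The following statement is proved by induction on $j$. For each $|z|\le5$ there is a measure $\mu_{j,z}$ on $I^{j\times L^{j-1}}$ such that
$$\|\mu_{j,z}\|\le1+\frac1L,\qquad \mu_{j,z}(M)=z^{\deg_jM}M(\beta) \tag{2}$$
for all interlaced monomials $M$ in these variables. Here $0^0=1$.

For $j=1$, take $\mu_{1,z}=[\beta]+\delta_{1,z}$. The norm bound follows from (1).

Suppose (2) holds for $j$. Place $L$ copies of $\mu_{j,z}$ on consecutive time intervals, and let $\Omega_{j,z}$ be their product. Then
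$$\|\Omega_{j,z}\|\le e,\qquad \Omega_{j,z}(M)=z^{\deg_jM}M(\beta) \tag{3}$$
for interlaced monomials with $j$ levels and $L^j$ times. Such monomials have $\deg_jM<D:=L^j+1$. For $0\le q<D$, define
$$\Omega^{(q)}=\frac1D\sum_{\omega^D=1}(5\omega)^{-q}\,\Omega_{j,5\omega}.$$
By (3), $\|\Omega^{(q)}\|\le e\,5^{-q}$. Moreover, $\Omega^{(q)}(M)$ equals $M(\beta)$ if $\deg_jM=q$, and equals zero otherwise.

Give the $L^j$ variables of level $j+1$ one common value $a\in I$, and set
$$\mu_{j+1,z}=[\text{all variables equal }\beta]+\sum_{q=0}^{D-1}\Omega^{(q)}\otimes\delta_{q+1,z},$$
where the second factor acts on $a$. By Lemma 1 and (1), its norm is at most $1+1/L$.

On these arrays, an interlaced monomial with $j+1$ levels has the form $Ma^d$. Here $M$ is interlaced with $j$ levels, and $d\le\deg_jM+1$. Only the term $q=\deg_jM$ of the sum contributes, and Lemma 1 applies to $a^d$. Hence
$$\mu_{j+1,z}(Ma^d)=M(\beta)\beta^d+M(\beta)\big((\beta z)^d-\beta^d\big)=z^dM(\beta)\beta^d,$$
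which is (2) for $j+1$.

Finally, take $\mu=\Omega_{J,0}$ and apply (3). The case $M=1$ shows that the mass is one. $\square$

## 4. The Protocols and the Closed-Loop Structure

The agents are
$$\dot w_i=Aw_i+Bu_i,\qquad w_i\in\mathbb R^n,$$
and it is assumed that

**(A3)** $(A,B)$ is stabilizable, and agent $i$ measures $w_i$.

Agent $i$ has a compensator with state $\eta_i$ of any finite dimension. With $\xi_i=(w_i,\eta_i)$, the closed loop of a linear protocol has the form
$$\dot\xi_i=F_i\,\xi_i+\sum_j\alpha_{ij}(t)\,G_{ij}\,\xi_j. \tag{4}$$
The coefficients may be piecewise continuous functions of time, with no bound on their size. They may be designed with knowledge of $A,B,m,h$ and $\rho$.

**Definition 3.** The protocol is *diffusive* if $F_i=F_i(t,d_i(t))$ and $G_{ij}=G_{ij}(t,d_i(t),d_j(t))$. It is *informed* if $F_i$ and $G_{ij}$ are functions of $t$ and of the weakly connected component of $i$ in the current graph, including its labels and weights.

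In the usual architecture, agent $i$ broadcasts $y_i=H_i(t)\xi_i$ and drives a linear compensator with $\sum_j\alpha_{ij}(y_j-y_i)$. Every such protocol is diffusive, whatever the dimension of $y_i$, because the term $-d_iy_i$ can be absorbed in $F_i$. This includes static relative feedback and the state and observer-based compensators of Scardovi and Sepulchre (2009) and Ong and Canyakmaz (2022). Informed protocols may also use the identities of in-neighbors and out-neighbors and the individual weights.

**Definition 4.** A protocol *achieves consensus* on a class of networks if

**(C1)** $w_i(t)-w_j(t)\to0$ for all $i,j$, all initial states and all networks of the class;

**(C2)** for each $\bar w\in\mathbb R^n$ there is an initial state from which $w_i(t)-e^{At}\bar w\to0$ for all $i$ and all networks of the class.

Condition (C2) says that the free motions are preserved. It holds whenever agents that start in agreement, with suitably initialized compensators, apply no input. Without it, each agent could simply stabilize itself. Neither condition requires a rate of convergence that is uniform over the networks.

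For a network segment $b$ of duration $\tau$, let $\Psi_k(b)$ be the transition matrix of (4) when $b$ is applied on $[k\tau,(k+1)\tau)$. A matrix *isolates* a set $S$ of agents if its $(i,j)$ block is zero whenever $i\in S$ and $j\notin S$.

**Lemma 3.** *Let $\mu$ be a measure of mass one on segments of duration $\tau$. Suppose that all infinite concatenations of segments in its support belong to a class on which (C2) holds. Suppose also that there are disjoint nonempty sets $S_1,S_2$, both isolated by*
$$\bar\Psi_k=\sum_b\mu(b)\Psi_k(b)$$
*for every $k$. If $\lambda_A>\tau^{-1}\ln\|\mu\|$, then some difference $w_i-w_j$ is unbounded for some such concatenation and some initial state.*

The proof is given in the Appendix.

## 5. Consensus under a Scalar Gain

Choose $K$ so that $A+BK$ is Hurwitz, and consider
$$\dot\eta_i=(A+BK)\eta_i+\frac1{2h\,d_i}\sum_j\alpha_{ij}(\eta_j-\eta_i+w_i-w_j),\qquad u_i=K\eta_i. \tag{5}$$
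The coupling term is omitted when $d_i=0$. This is the compensator of Ong and Canyakmaz (2022) with gain matrix $I_n/(2hd_i)$. Its analysis uses a standard spreading argument (see Nedić et al., 2018), with care taken over the exponent. From now on, $r=\lfloor m/2\rfloor-1$.

**Theorem 1.** *Suppose (A3) holds and $0<\rho\le1$. The diffusive protocol (5) achieves consensus on $\mathcal G_\rho$ if*
$$\lambda_A<\frac{(\rho/6)^r}{11\,m\,h}.$$

**Proof:** Let $z_i=w_i-\eta_i$. Let $P$ be the stochastic matrix with $p_{ij}=\alpha_{ij}/d_i$ when $d_i>0$, and with $p_{ii}=1$ when $d_i=0$. Each coordinate of the vectors $e^{-At}z_i$, stacked over the agents, satisfies $\dot y=(P-I_m)y/(2h)$. The transition matrix over two slots with matrices $P$ and $P'$ is stochastic, and it is entrywise at least
$$e^{-1}\big(I_m+(P+P')/2\big).$$

Normalize a nonconstant $y$ to have minimum $0$ and maximum $1$. Replacing $y$ by $\mathbf 1-y$ if necessary, at least $\lceil m/2\rceil$ entries are at least $1/2$.

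Suppose the entries in a proper nonempty set $S$ are at least $b$. By (A2), one period later the entries in $S$ and at least one more entry are at least $\rho b/(2e)$. After $r$ periods, therefore, at least $m-1$ entries are at least $b_r=\frac12(\rho/2e)^r$.

In the next period, the remaining agent $i$ hears someone. Thus $\sum_{j\ne i}(p_{ij}+p'_{ij})\ge1$, and all entries end at least $b_r/(2e)$.

It follows that $\max y-\min y$, which never increases, contracts by a factor $1-(\rho/2e)^r/(4e)$ in time $2(r+1)h\le mh$. Since $2e<6$ and $4e<11$, its decay rate exceeds $\lambda_A$. Hence $z_i-z_j\to0$ exponentially. Then (5) gives $\eta_i\to0$, and (C1) follows. For (C2), take $w_i(0)=\bar w$ and $\eta_i(0)=0$. $\square$

## 6. Consensus under General Diffusive Protocols

The main result shows that no diffusive protocol improves the power of $\rho$ in Theorem 1.

**Theorem 2.** *No diffusive protocol achieves consensus on $\mathcal G_\rho$ in either of the following cases.*

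*(i) $m\ge4$, $\rho\le1/100$ and $\lambda_A>h^{-1}\lfloor1/(85\rho)\rfloor^{-r}$.*

*(ii) $m\ge342$, $\rho\le1$ and $\lambda_A>h^{-1}2^{-\lfloor(m-2)/340\rfloor}$.*

*In both cases, a diffusive protocol satisfying (C2) has unbounded disagreement for some network and initial state. In case (ii), this network can be chosen with unit weights and at most one in-neighbor per agent in each slot.*

**Proof:** *Step 1: the networks.* A *chain* consists of an agent $v_0$ and $J$ ordered groups of $g$ agents each. The last agent of group $j$ is called $v_j$. The chain also has an *input* $v_{J+1}$, which is an agent outside it. Each period is arranged as follows.

- In the first slot, agent $l$ of group $j$ hears $v_{j+1}$ with weight $a_{j,l}\in[0,1]$, and hears $v_0$ with weight $1-a_{j,l}$.
- In the second slot, each agent of a group, except the first, hears its predecessor. Also $v_0$ hears $v_1$. These weights equal one.

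Take two disjoint chains $S_1$ and $S_2$, each with its own parameters, which may change at every period. This requires $2(gJ+1)\le m$. The input of $S_1$ is the agent $v_0$ of $S_2$. In the second slot, the remaining agents form a directed path with unit weights that starts from the agent $v_0$ of $S_1$. The end of this path is the input of $S_2$. If no agents remain, that input is the agent $v_0$ of $S_1$ itself.

Suppose each group has some $a_{j,l}>0$. In the union of the two graphs, all agents $v_j$ of both chains and all remaining agents then lie on one closed walk. Every other agent hears an agent on this walk and has a path to it. The second graph never changes, so (A2) holds.

*Step 2: the transition matrices.* The in-degrees do not depend on the parameters, and therefore neither do $F_i$ and $G_{ij}$. The possible edges of each slot form an acyclic graph. Solve (4) on a slot by variation of constants, in topological order. Each block of the transition matrix is then a finite sum over directed paths, including paths of length zero. Each term is the product of the weights on the path times a matrix independent of the parameters.

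Multiplying over slots, the $(i,i')$ block of a transition matrix is a sum of such terms over walks from $i'$ to $i$. Each edge of a walk is assigned to a slot, in chronological order. These walks have three properties.

- (a) A walk enters any given group at most once per period.
- (b) For $j<J$, a walk can leave group $j+1$ only by an edge of weight $a_{j,l}$ for some $l$.
- (c) A walk can enter a chain only by an edge of weight $a_{J,l}$ of that chain, for some $l$.

Now let $a_{j,l}=a_j(k)$ for all $l$ in period $k$, and expand the product of weights along a walk into monomials. Each entry into group $j+1$ contributes at most one variable of level $j+1$. By (b), between two successive entries there is an exit, which contributes a variable of level $j$ to every monomial. Together with (a), this shows that each monomial has the form $M_1M_2$, where $M_c$ is interlaced in the variables of $S_c$. By (c), $\deg_JM_c\ge1$ if the walk starts outside $S_c$ and ends in $S_c$.

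*Step 3: isolation.* Take segments of $L^J$ periods, and apply the measure of Lemma 2 independently to the two chains. The product measure has mass one and norm at most $e^2$. By Step 2, every $\bar\Psi_k$ isolates both $S_1$ and $S_2$. If the segments are admissible, Lemma 3 gives unbounded disagreement whenever
$$\lambda_A>\frac{\ln e^2}{2hL^J}=\frac{L^{-J}}h. \tag{6}$$

*Step 4: case (i).* Take $g=1$, $J=r$ and $\beta=\rho$. All parameters lie in $[\rho,1-\rho]$, so all concatenations belong to $\mathcal G_\rho$. Condition (6) is the stated one.

*Step 5: case (ii).* Take $g=170$, $J=\lfloor(m-2)/340\rfloor$ and $\beta=1/g$, so that $L=2$. By (a), the transition matrix of a segment is affine in each vector $(a_{j,1},\dots,a_{j,g})$ separately, there being one such vector for each group and period. For $a\in[1/g,1]$,
$$a\mathbf 1=\frac{1-a}{g-1}\sum_{l=1}^ge_l+\frac{ga-1}{g-1}\,\mathbf 1$$
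is a convex combination of nonzero vectors in $\{0,1\}^g$.

Replace each segment of Step 3 by the corresponding product probability distribution on segments with these $0$–$1$ vectors. This preserves the mass and every $\bar\Psi_k$, and it does not increase the norm. In the new segments, each agent hears at most one agent per slot, with weight one. Their concatenations lie in $\mathcal G_\rho$ for every $\rho\le1$, and (6) applies. $\square$

Let $\Lambda(m,\rho)$ be the supremum of $\lambda_A$ over the stabilizable pairs for which some diffusive protocol achieves consensus on $\mathcal G_\rho$.

**Corollary 1.** *For $m\ge4$ and $\rho\le1/100$,*
$$\frac{(\rho/6)^{r}}{11m}\le h\,\Lambda(m,\rho)\le(170\rho)^{r}.$$
*There are also absolute constants $c_1,c_2>0$ such that, for all $m\ge342$ and $0<\rho\le1$,*
$$(\rho/2)^{c_2m}\le h\,\Lambda(m,\rho)\le(\rho/2)^{c_1m}.$$

**Proof:** The lower bounds follow from Theorem 1. The first upper bound follows from Theorem 2(i), since $\lfloor y\rfloor\ge y/2$ for $y\ge1$. For the second, use $(170\rho)^r\le\rho^{r/2}$ when $\rho\le170^{-2}$, and Theorem 2(ii) otherwise. $\square$

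**Remark 1.** The limit is not caused by a lack of information. If agents may forward flagged messages, $w_1(0)$ reaches all of them within $m-1$ periods. Each agent can then track $e^{At}w_1(0)$, whatever $\lambda_A$ is. Mitra et al. (2022) use time stamps to similar effect in distributed estimation. Such schemes are not of the form in Definition 3, because their coefficients depend on past graphs.

## 7. Consensus under Informed Protocols

The proof of Theorem 2 uses the fact that the gains of an agent cannot depend on whom it hears. The next result removes this restriction, at the price of a weaker bound.

**Theorem 3.** *Let $s\ge1$ be an integer and $m\ge412s^2+207$. If $\lambda_A>2^{1-s}/h$, no informed protocol achieves consensus on $\mathcal U$.*

**Proof:** *Step 1: the networks.* Let $N=2s^2+1$. A *line* has hubs $o_0,\dots,o_N$ and $N$ *gates*. Gate $c$ consists of 51 disjoint *links* $p_{c,l}\to q_{c,l}$, whose ends are further agents. The first slot of every period has the fixed edges
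$$o_{c-1}\to p_{c,l},\qquad q_{c,l}\to o_c,\qquad p_{c,l}\to o_0,\qquad o_N\to q_{c,l},\qquad o_N\to o_0.$$
In the second slot, a nonempty set of links is present in each gate, and there are no other edges. The *state* of a gate is the indicator vector $b\in\{0,1\}^{51}\setminus\{0\}$ of this set.

Take two lines that share only $o_0$. They use $1+206N=412s^2+207$ agents. Join each remaining agent to $o_0$ in both directions in the first slot. Every choice of states gives a network in $\mathcal U$.

Within a line, let $R_c$ consist of the agents $q_{c,l}$, the hubs $o_c,\dots,o_N$, and all agents of later gates. The only edges entering $R_c$ are the links of gate $c$. This gives the following property.

**(R)** Between visits to two different links of gate $c$, a walk crosses all gates before $c$ or all gates after $c$.

Indeed, a walk that avoids $o_0$ and $o_N$ only moves forward, and cannot reach another link of the same gate. To reach $o_N$, it must cross all later gates. To come back from $o_0$, it must cross all earlier gates.

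*Step 2: the transition matrices.* The transition matrix of a first slot does not depend on the states. Its $(i,j)$ block, $i\ne j$, vanishes unless there is a directed path from $j$ to $i$.

In a second slot, each component is a single link or a single agent. The two diagonal blocks at the ends of a link are affine in its indicator $b_l$, and the block across the link is a multiple of $b_l$. All other diagonal blocks are independent of the states, and all other blocks vanish.

Thus each block of a transition matrix is a sum over walks, with waiting allowed, of fixed matrices times monomials in the indicators. A monomial has at most one indicator per period. This indicator belongs to a link at which the walk is located in that period, and it is necessarily present if the walk crosses the link.

*Step 3: the measure.* For $c\le s^2$, assign the level $\lceil c/s\rceil$ to gates $c$ and $N+1-c$. The middle gate has level $s+1$. A segment lasts $2^s$ periods. For each $j\le s+1$, divide it into consecutive *$j$-epochs* of $2^{j-1}$ periods. A gate of level $j$ keeps its state throughout each $j$-epoch.

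On the states of one gate, define
$$\pi=\frac1{51}\sum_l[e_l],\qquad \nu=\frac1{50}\Big(\sum_l[e_l]-[\mathbf 1]\Big),\qquad \Delta=\pi-\nu.$$
Then $\nu$ has mass one, $\nu(b_l)=0$ for every $l$, and $\|\nu\|=1.04$. The measure $\Delta$ has mass zero and norm $0.04$.

For $j\le s$, the $2s$ gates of level $j$ in one line have $4s$ state variables in each $(j+1)$-epoch. Give each such collection the measure
$$\theta=\sum_{E\subseteq\{1,\dots,4s\},\ |E|<s}\Delta^{\otimes E}\otimes\nu^{\otimes E^c},$$
which has mass one. Without the restriction on $|E|$, the sum would be the probability measure $\pi^{\otimes4s}$. Every omitted $E$ contains a set of size $s$. Using $\binom{4s}s\le(256/27)^s$,
$$\|\theta\|\le1+\binom{4s}s(0.04)^s(1.08)^{3s}\le1+2^{-s}.$$

Give each middle gate the measure $\nu$, and let $\mu$ be the product of all these measures over both lines. Each line has $2^s-1$ collections. Hence $\mu$ has mass one and $\|\mu\|\le(1.04e)^2<8$.

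*Step 4: isolation.* Consider a walk and one of its monomials $M$ with $\mu(M)\ne0$. Since $\mu$ is a product, the factor of $M$ in each collection has nonzero measure. In either line, consider the statements

- $(a_j)$ In each $j$-epoch, $M$ involves at most one link of each gate of level $j$.
- $(b_j)$ In each $(j+1)$-epoch, the walk crosses fewer than $s$ distinct gates of level $j$.

Statement $(a_1)$ holds by Step 2.

Suppose that $j\le s$, that $(a_j)$ holds, and that $(b_j)$ fails in some epoch. Since $b_l^2=b_l$, at least $s$ state variables of that collection then enter $M$ through a single factor $b_l$. In every term of $\theta$, one of them carries the measure $\nu$. That term therefore vanishes on $M$, which contradicts $\mu(M)\neq0$. So $(a_j)$ implies $(b_j)$.

A gate of level $j+1$ has $s$ gates of level $j$ on each side. By (R), $(b_j)$ implies $(a_{j+1})$.

By induction, $(a_{s+1})$ holds. If the walk crossed the middle gate, $\mu(M)$ would contain the factor $\nu(b_l)=0$. Hence every $\bar\Psi_k$ isolates the set $R_{s^2+1}$ of each line. These two sets are disjoint. Lemma 3 applies with $\tau=2^{s+1}h$, and $\tau^{-1}\ln8<2^{1-s}/h$. $\square$

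**Remark 2.** Dividing all weights by $m$ maps $\mathcal U$ into $\mathcal G_{1/m}$ and leaves (5) unchanged. For large $m$, the best rate for informed protocols on $\mathcal U$ therefore lies between $e^{-Cm\ln m}/h$ and $e^{-c\sqrt m}/h$, with absolute constants $c,C>0$. Its exact order is not determined here.

## 8. Numerical Example

Ong and Canyakmaz (2022) bring to consensus four agents with
$$A=\begin{bmatrix}-1.5&2\\-1.28&1.7\end{bmatrix},\qquad B=\begin{bmatrix}1\\2\end{bmatrix},\qquad\lambda_A=0.1.$$
Consider the same agents with $h=1$. In the first slot of each period, agent 2 hears agents 3 and 1 with weights $a$ and $1-a$. Agent 4 hears agents 1 and 3 with weights $a'$ and $1-a'$. In the second slot, agent 1 hears agent 2 and agent 3 hears agent 4, with unit weights. Let $a,a'\in\{0.04,0.96\}$, so that there are five graphs in total.

The transition matrix of a period is affine in each of $a$ and $a'$. The measure
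$$\tfrac{24}{23}[0.04]-\tfrac1{23}[0.96]$$
has mass one, mean zero and norm $25/23$. Applied to both parameters, it yields the transition matrix for $a=a'=0$, which isolates $\{1,2\}$ and $\{3,4\}$. The threshold in Lemma 3 is $\ln(25/23)\approx0.083<0.1$. No diffusive protocol of any order therefore achieves consensus on this family of networks.

Larger networks are far more restrictive. For $m=20$, $\rho=10^{-3}$ and $h=1$, Theorem 2(i) excludes every agent with $\lambda_A>11^{-9}\approx4.2\times10^{-10}$.

## 9. Conclusions

When every graph is strongly connected, gain can compensate for any instability of the agents. When only two consecutive graphs together are strongly connected, the worst-case instability that a finite-dimensional linear diffusive protocol can tolerate is exponentially small in the number of agents. For small $\rho$ it is of order $\rho^{\lfloor m/2\rfloor-1}/h$. Higher order, heterogeneity and time variation improve on a normalized scalar gain by at most a factor depending on $m$. On unweighted networks, knowledge of the current component still leaves a stretched-exponential limit, whose exact exponent remains open.

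## 10. Appendix

**Proof of Lemma 3:** Suppose that all differences $w_i-w_j$ are bounded for each concatenation and each initial state. Choose a nonzero complex row vector $p$ with $pA=\lambda p$ and $\operatorname{Re}\lambda=\lambda_A$. Choose $\bar w\in\mathbb R^n$ with $p\bar w\ne0$, and let $\xi^0$ be the initial state given by (C2). Fix $i\in S_1$ and $j\in S_2$.

Let $X$ be the compact metrizable space of sequences in the support of $\mu$. For $\sigma\in X$, define row vectors $f_l(k,\sigma)$ by
$$p\,w_l(k\tau)=f_l(k,\sigma)\,\xi(0).$$
They depend only on the first $k$ segments of $\sigma$. For $C=1,2,\dots$, let $X_C$ be the set of $\sigma$ such that, for all $k$,
$$\|f_i(k,\sigma)-f_j(k,\sigma)\|\le C,\qquad |f_i(k,\sigma)\xi^0-e^{\lambda k\tau}p\bar w|\le C. \tag{7}$$
These sets are closed. They cover $X$, by (C2) and by the boundedness assumption applied to a basis of initial states. By the Baire category theorem, some $X_C$ contains all sequences that begin with a certain prefix of $k_0$ segments.

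For $k>k_0$, let $\bar f_l(k)$ be obtained by fixing this prefix and applying $\mu$ independently to each of the next $k-k_0$ segments. Since $\mu$ has mass one, (7) gives
$$\|\bar f_i(k)-\bar f_j(k)\|\le C\|\mu\|^{k-k_0},\qquad |\bar f_i(k)\xi^0-e^{\lambda k\tau}p\bar w|\le C\|\mu\|^{k-k_0}. \tag{8}$$

Let $\Xi$ be the transition matrix of the prefix, which is invertible, and let $E_l$ extract $w_l$ from $\xi$. Then
$$\bar f_l(k)=pE_l\bar\Psi_{k-1}\cdots\bar\Psi_{k_0}\Xi.$$
A product of matrices that isolate a set also isolates it. Let $\Pi$ be the coordinate projection onto the states of the agents in $S_1$, and put $\xi^1=\Xi^{-1}\Pi\,\Xi\,\xi^0$. Isolation of $S_1$ gives $\bar f_i(k)\xi^1=\bar f_i(k)\xi^0$, and isolation of $S_2$ gives $\bar f_j(k)\xi^1=0$. With (8),
$$e^{\lambda_Ak\tau}|p\bar w|\le C\,(1+\|\xi^1\|)\,\|\mu\|^{k-k_0}\qquad\text{for all }k>k_0.$$
This contradicts $e^{\lambda_A\tau}>\|\mu\|$. $\square$
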